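# Model-Free Policy Gradient Methods for Stochastic LQR with Policy-Dependent Sample Complexity via Complex Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Natural Policy Gradient and the Gauss–Newton Method can be run on an unknown linear system from one reused set of noisy transitions. For $n_x$ states and $n_u$ inputs, the best general guarantees, including model-based ones, require order $n_xn_u\epsilon^{-1}$ samples for accuracy $\epsilon$. This paper shows that $\mathcal O(n_x+n_u+D\epsilon^{-1})$ samples suffice, where $D\le n_xn_u$ is the complexity of a policy class containing the optimal gain. No structure is imposed on the system matrices or on the noise covariance. The obstacle is the errors-in-variables bias, which we remove to all orders by solving the Bellman equation with complex-valued instruments. Lower bounds show that the term $D\epsilon^{-1}$ is optimal for standard classes, and that the additive term $n_x$ is necessary up to a logarithm.

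## 1. Introduction

Policy gradient methods search directly over controllers. One would therefore like their data requirement to reflect the complexity of the controller being sought, rather than the size of the plant. The linear quadratic regulator (LQR) allows this question to be answered precisely.

For known dynamics, Fazel et al. (2018) proved global linear convergence of the natural policy gradient (NPG) and the Gauss–Newton method (GNM). For unknown dynamics, the indirect route is least-squares identification followed by certainty equivalence. It finds an $\epsilon$-optimal gain from $\mathcal O(n_xn_u\epsilon^{-1})$ samples when $n_u\le n_x$ [Mania et al. (2019)], and this cannot be improved uniformly over all plants [Wagenmaker et al. (2021); Lee et al. (2023)]. Smaller dimension factors are known when the *plant* is structured. Examples are sparse system matrices [Ibrahimi et al. (2012); Fattahi et al. (2020)], a small control-relevant block [Efroni et al. (2022)], and a decaying noise spectrum [Perdomo et al. (2021)].

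Among direct methods, zeroth-order schemes reach $\tilde{\mathcal O}(\epsilon^{-1})$ [Moghaddam et al. (2025); Li and Xie (2026)], as do actor–critic versions of NPG [Zhou and Lu (2023); Ju et al. (2025)]. Their constants grow with the dimension, and Tu and Recht (2019) showed that standard model-free estimators can be polynomially worse than model-based ones. The closest work is Song et al. (2025). It reuses one dataset for all NPG or GNM iterations, treats the errors-in-variables problem with a primal–dual estimator, and states an $\mathcal O(\epsilon^{-1})$ guarantee for the best iterate. That guarantee has a dimension-dependent constant. It also requires the noise covariance, a compact set containing the unknown parameters, and an informativity condition.

We keep the problem, the data and the step sizes of Song et al. (2025), drop these three requirements, and prove the following.

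- With $N\gtrsim n_x+n_u$ samples, and conditionally on an event of exponentially high probability, NPG and GNM converge to an **exactly unbiased** estimate of the optimal gain. Its error is sub-Gaussian with variance proxy $\mathcal O(1/N)$ in every direction (Theorem 1).
- Projecting the last iterate onto a policy class of complexity $D$ that contains the optimal gain gives accuracy $\epsilon$, with probability $1-\delta$, from
$$N=\mathcal O\Big(n_x+n_u+\frac{D+\ln(1/\delta)}{\epsilon}\Big)$$
samples. The class may also be approximate, and it may be selected from the data (Theorem 2).
- Neither term can be removed (Theorems 3 and 4). Projecting the certainty-equivalent gain does not achieve this rate (Proposition 1).

For the class of all gains, $D\le n_xn_u$ and the bound ties the optimal model-based rate. For an $s$-sparse optimal gain, $D=\mathcal O(s\ln(en_xn_u/s))$, even if the dynamics are dense. We are not aware of an earlier guarantee of this form, model-free or model-based.

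Several ingredients are borrowed. Cancelling Gaussian measurement error with imaginary noise is due to Stefanski (1989); see also Novick and Stefanski (2002). Bias reduction for smooth functionals in high dimension is studied by Koltchinskii and Zhilova (2021). Analytic dependence of the Riccati solution on the plant is classical [Delchamps (1984)], and right inverses of the data matrix are standard in data-driven control [De Persis and Tesi (2020)]. The selection rule follows Birgé and Massart (2001). Theorem 4 uses information percolation [Abbe and Boix-Adserà (2020); Polyanskiy and Wu (2020)].

### Notation

Matrices may be complex, and $X^\top$ is always the transpose **without conjugation**. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A statement involving $\|\cdot\|_\bullet$ holds for each of the two. For real matrices, $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$, and $\mathrm{dist}$ is the Frobenius distance. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. "Stable" means Schur stable.

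## 2. Problem Setting and Preliminaries

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\sim\mathcal N(0,\Sigma_w)\ \text{i.i.d.},\tag{1}$$
with stage cost $x^\top Qx+u^\top Ru$. The matrices $\Theta:=[A\ B]$ and $\Sigma_w\succ0$ are unknown. After rescaling the cost, $Q\succeq I$ and $R\succeq I$.

Let $\mathcal S$ be the set of real stabilizing gains, $C(K)$ the average cost of $u_t=Kx_t$, and $K^*$ its minimizer. An initial gain $K_0\in\mathcal S$ is given. Write $n_z:=n_x+n_u$, $J_K:=[I;K]$ and $Q_K:=Q+K^\top RK$. For $K\in\mathcal S$, let $P_K$ be the value matrix and $\Sigma_K$ the stationary state covariance, so that $C(K)=\mathrm{Tr}(P_K\Sigma_w)$.

Fix any number
$$M\ge\max\{2,\|\Theta\|,\|R\|,\|P_{K_0}\|,\|\Sigma_w\|,\|\Sigma_x^{-1}\|,\|\Sigma_u^{-1}\|\},\tag{2}$$
where $\Sigma_x,\Sigma_u\succ0$ are the excitation covariances of Section 3. The letter $c$ denotes a quantity $aM^b$ with universal $a,b\ge1$, which may change between occurrences. It has no further dependence on the dimensions.

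### 2.1 Policy Gradient Methods over the Complex Numbers

For complex $\Theta'=[A'\ B']$ and $K$ such that $A'_K:=\Theta'J_K$ is stable, define
$$P(\Theta',K):=\sum_{t\ge0}(A_K'^\top)^tQ_K(A'_K)^t,\qquad H:=R+B'^\top PB',\qquad E:=HK+B'^\top PA'.\tag{3}$$
At $\Theta'=\Theta$ these are written $P_K,H_K,E_K$, and $\nabla C(K)=2E_K\Sigma_K$. The two update rules are
$$\Phi(\Theta',K):=K-2\eta\Psi(\Theta',K),\qquad \Psi:=\begin{cases}E&\text{(NPG)},\\ H^{-1}E&\text{(GNM)}.\end{cases}\tag{4}$$
Throughout, the step size satisfies
$$0<\eta\le\frac1{2\|H_{K_0}\|}\ \ \text{(NPG)},\qquad 0<\eta\le\frac12\ \ \text{(GNM)}.\tag{5}$$

The cost-difference identities of Fazel et al. (2018) are algebraic, so they remain valid over $\mathbb C$. Let $K'=K+U$, and evaluate $P,H,E$ at $(\Theta',K)$. Expanding gives
$$\Omega:=Q_{K'}+A_{K'}'^\top PA'_{K'}-P=U^\top E+E^\top U+U^\top HU.\tag{6}$$
If $A'_{K'}$ is also stable, telescoping gives
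$$P(\Theta',K')-P(\Theta',K)=\sum_{t\ge0}(A_{K'}'^\top)^t\,\Omega\,(A'_{K'})^t.\tag{7}$$
Since $E_{K^*}=0$, every $K\in\mathcal S$ satisfies $P_K\succeq P_{K^*}$ and
$$C(K)-C(K^*)=\mathrm{Tr}\big(\Sigma_K(K-K^*)^\top H_{K^*}(K-K^*)\big).\tag{8}$$

**Lemma 1.** Let $\Theta_1,K_1$ be real, with $\Theta_1J_{K_1}$ stable, $\|\Theta_1\|\le2M$ and $\|P(\Theta_1,K_1)\|\le2M$. Set $r_0:=1/(128M^3)$. On the complex set $\|\Theta'-\Theta_1\|\le r_0$, $\|K-K_1\|\le r_0$:

1. $A'_K$ is stable and $\sum_t\|(A'_K)^t\|^2\le c$.
2. $P,H,E$ have spectral norm at most $c$, are $c$-Lipschitz in $\|\cdot\|_\bullet$, and are holomorphic in the interior.

Appendix A.2 contains the proof.

## 3. From Data to Policy Gradient via a Pairwise Bellman Equation

The data are generated as in Song et al. (2025).

> **Algorithm 1: Data Collection**
>
> For $k=1,\dots,N$, independently draw $x^{(k)}\sim\mathcal N(0,\Sigma_x)$ and $u^{(k)}\sim\mathcal N(0,\Sigma_u)$, and record the successor $x_+^{(k)}$ produced by (1).

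Let $Z\in\mathbb R^{n_z\times N}$ have columns $[x^{(k)};u^{(k)}]$, and let $X_+=\Theta Z+W$ have columns $x_+^{(k)}$. The updates require $B^\top P_KA$ and $B^\top P_KB$, which are the blocks $\Xi_{ux}$ and $\Xi_{uu}$ of $\Xi:=\Theta^\top P_K\Theta$. For fixed $K\in\mathcal S$,
$$P_K=Q_K+J_K^\top\Xi J_K,\qquad \mathbb E[X_+^\top P_KX_+\mid Z]=Z^\top\Xi Z+\mathrm{Tr}(P_K\Sigma_w)I_N.\tag{9}$$
The regression of Song et al. (2025) uses the diagonal of the second identity. We use all of its entries.

Call $V\in\mathbb C^{N\times n_z}$ an *instrument* if it depends only on $Z$ and satisfies $ZV=I$. Multiplying (9) by $V^\top$ and $V$ suggests the linear equation
$$\hat\Xi=V^\top X_+^\top\big(Q_K+J_K^\top\hat\Xi J_K\big)X_+V.\tag{10}$$
The model-free update is (4) with $H,E$ replaced by
$$\hat H:=R+\hat\Xi_{uu},\qquad \hat E:=\hat HK+\hat\Xi_{ux}.\tag{11}$$

**Lemma 2.** Let $\Theta_V:=X_+V$. If $\Theta_VJ_K$ is stable, then (10) has a unique solution, $\hat H=H(\Theta_V,K)$ and $\hat E=E(\Theta_V,K)$.

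*Proof.* Put $P:=Q_K+J_K^\top\hat\Xi J_K$. Then (10) reads $\hat\Xi=\Theta_V^\top P\Theta_V$. Hence $P$ solves the Lyapunov equation of $\Theta_VJ_K$, whose unique solution is (3). Conversely, that solution yields a solution of (10). ∎

Thus, like least-squares temporal difference learning, (10) amounts to exact evaluation in an implied model. The improvement below comes from the choice of $V$.

## 4. Estimation with Complex Instruments

Equation (10) omits the term $\mathrm{Tr}(P_K\Sigma_w)V^\top V$. For the least-squares instrument and isotropic covariances, this term has order $n_x/N$. It exceeds the fluctuation $N^{-1/2}$ of a single entry whenever $N\ll n_x^2$. No real instrument has $V^\top V=0$, but a complex one can.

Let $N\ge2n_z$ and $O_1:=Z^\top(ZZ^\top)^{-1/2}$. From $Z$ alone, compute a real $N\times n_z$ matrix $O_2$ with orthonormal columns in $\ker Z$. From now on,
$$V:=(O_1+\sqrt{-1}\,O_2)(ZZ^\top)^{-1/2}.\tag{12}$$
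Then $ZV=I$ and $V^\top V=0$. The real part $\operatorname{Re}V$ is also an instrument, and $\Theta_{\rm LS}:=\operatorname{Re}\Theta_V$ is the least-squares estimate.

Because $[O_1\ O_2]$ has orthonormal columns, $G_1:=\Sigma_w^{-1/2}WO_1$ and $G_2:=\Sigma_w^{-1/2}WO_2$ are independent standard Gaussian matrices, independent of $Z$. With $G:=G_1+\sqrt{-1}\,G_2$,
$$\Delta:=\Theta_V-\Theta=\Sigma_w^{1/2}G(ZZ^\top)^{-1/2}.\tag{13}$$

### 4.1 Estimation Error Analysis

The law of $\Delta$ is invariant under multiplication by unit complex numbers. This also cancels the higher-order bias created by solving (10) and by reusing the data.

**Lemma 3.** Let $r\in(0,1]$ and $N\ge2^{10}M^2n_z/r^2$. The event
$$\mathcal E_r:=\Big\{ZZ^\top\succeq\tfrac N{4M}I,\ \ \|G\|\le\tfrac{r\sqrt N}{4M}\Big\}$$
has probability at least $1-3\exp(-Nr^2/(2^9M^2))$, and $\|\Delta\|\le r/2$ on it.

Let $f$ be a matrix-valued holomorphic map on $\{\|\Theta'-\Theta\|<r\}$ that is $L_f$-Lipschitz in the Frobenius norm, with $f(\Theta)$ real. Then $\xi:=\operatorname{Re}f(\Theta_V)-f(\Theta)$ satisfies, for every real $F$,
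$$\mathbb E[\xi\mid Z,\mathcal E_r]=0,\qquad \mathbb E\big[e^{\langle F,\xi\rangle}\mid Z,\mathcal E_r\big]\le\exp\big(2M^2L_f^2\|F\|_F^2/N\big).$$

Appendix A.3 contains the proof.

### 4.2 Policy-Class Selection for Reducing Sample Complexity

For a nonempty closed set $\mathcal K\subseteq\mathbb R^{n_u\times n_x}$, let $\mathcal T(\mathcal K)$ consist of $0$ and all $(K-K')/\|K-K'\|_F$ with distinct $K,K'\in\mathcal K$. The *complexity* of $\mathcal K$ is the squared Gaussian width
$$D(\mathcal K):=\Big(\mathbb E\sup_{F\in\mathcal T(\mathcal K)}\langle F,G_0\rangle\Big)^2\le n_xn_u,\tag{14}$$
where $G_0$ is standard Gaussian. The following bounds are standard.

| Policy class | Bound on $D(\mathcal K)$ |
|---|---|
| subspace of dimension $k$ | $k$ |
| at most $s$ nonzero entries, at unknown positions | $\mathcal O(s\ln(en_xn_u/s))$ |
| rank at most $q$ | $4q(n_x+n_u)$ |
| finite set | $4\ln\lvert\mathcal K\rvert$ |

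Since $D$ is translation invariant, the structure may equally concern the correction $K^*-K_0$.

Given nested closed classes $\mathcal K_1\subseteq\dots\subseteq\mathcal K_J$, numbers $D_j\ge D(\mathcal K_j)+\ln j$, a parameter $\tau>0$ and a real matrix $Y$, we select
$$(\hat\jmath,\tilde K)\in\operatorname*{arg\,min}_{j\le J,\ K\in\mathcal K_j}\Big\{\|K-Y\|_F^2+\frac{\tau D_j}N\Big\}.\tag{15}$$
For $J=1$ this is a projection, and $\tau$ plays no role. For sparse or low-rank classes, (15) requires one sort or one singular value decomposition.

## 5. Convergence and Sample Complexity of NPG and GNM

> **Algorithm 2: Model-free NPG/GNM with Complex Instruments**
>
> 1. Run Algorithm 1 once, form $V$ by (12), and set $\hat K_0=K_0$.
> 2. For $i=0,\dots,T-1$, compute $\hat K_{i+1}$ from (10), (11) and (4) with the instrument $\operatorname{Re}V$.
> 3. For $i=T,\dots,2T-1$, do the same with the instrument $V$.
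> 4. Return $\tilde K$ from (15) with $Y=\operatorname{Re}\hat K_{2T}$. If any step is undefined, return $K_0$.

The real phase brings the iterates close to $K^*$. The next lemma describes the complex phase.

**Lemma 4.** There are radii $1/c\le r\le\varrho\le r_0/2$, depending only on $M$, with the following properties.

1. For every complex $\Theta'$ with $\|\Theta'-\Theta\|<r$, the map $\Phi(\Theta',\cdot)$ sends the complex ball $\|K-K^*\|\le\varrho$ into itself and is a $(1-\eta)$-contraction there in $\|\cdot\|_\bullet$.
2. Its fixed point $\kappa(\Theta')$ is holomorphic and $c$-Lipschitz in $\|\cdot\|_\bullet$. Moreover, $\kappa(\Theta)=K^*$ and $\|\kappa(\Theta')-K^*\|\le\varrho/2$.
3. For real $\Theta'$, $\kappa(\Theta')$ is the optimal gain of $\Theta'$.

Appendix A.4 contains the proof. In the next statement, step 3 is continued indefinitely.

**Theorem 1.** There is a constant $c$ such that, if $N\ge cn_z$ and $T\ge c\eta^{-1}\ln N$, the following holds for both NPG and GNM with an event $\mathcal E$ of probability at least $1-3e^{-N/c}$.

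(a) On $\mathcal E$, all iterates are defined and $\operatorname{Re}\hat K_i\in\mathcal S$. They converge to a limit $\hat K_\infty$, and
$$\|\hat K_i-\hat K_\infty\|_F\le\sqrt{n_x}\,(1-\eta)^{i-T},\qquad i\ge T.$$

(b) The error $\xi:=\operatorname{Re}\hat K_\infty-K^*$ satisfies, for every real $F$,
$$\mathbb E[\xi\mid\mathcal E]=0,\qquad \mathbb E\big[e^{\langle F,\xi\rangle}\mid\mathcal E\big]\le e^{c\|F\|_F^2/N}.$$

(c) Let $\xi_{\rm lin}:=\kappa'(\Theta)[\Theta_{\rm LS}-\Theta]$ be the linearized error of certainty equivalence. For every real $F$,
$$\mathbb E\big[\langle F,\xi-\xi_{\rm lin}\rangle^2\mid\mathcal E\big]\le c\,n_z\|F\|_F^2/N^2.$$

Appendix A.5 contains the proof. Part (c) shows that removing the bias adds no variance to first order. Part (b) reduces learning the regulator to denoising $K^*$, which gives the main result.

**Theorem 2.** There is a constant $c$ with the following property. Let $\delta\in(0,1)$ and $\ell:=\ln(8/\delta)$. Suppose $N\ge c(n_x+n_u+\ell)$, $T\ge c\eta^{-1}\ln N$ and $\tau\ge c$. Define
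$$\mathcal R:=\min_{j\le J}\Big\{\mathrm{dist}^2(K^*,\mathcal K_j)+\frac{\tau(D_j+\ell)}N\Big\}.$$
If $c\mathcal R\le1$, then the output of Algorithm 2, with either NPG or GNM, satisfies
$$\mathbb P\big\{\tilde K\in\mathcal S\ \text{ and }\ C(\tilde K)-C(K^*)\le c\mathcal R\big\}\ge1-\delta.$$

Appendix A.6 contains the proof. Taking $J=1$ and the smallest admissible $\tau$ gives the sample complexity.

**Corollary 1.** Let $K^*\in\mathcal K$ and $\epsilon\in(0,1]$. With $T$ as above, Algorithm 2 returns an $\epsilon$-optimal gain in $\mathcal K$ with probability at least $1-\delta$ whenever
$$N\ge c\Big(n_x+n_u+\frac{D(\mathcal K)+\ln(8/\delta)}\epsilon\Big).\tag{16}$$

With $\mathcal K_j$ the $j$-sparse gains, $j=1,\dots,n_xn_u$, Theorem 2 attains the sparse rate without knowing the sparsity level. It falls back to $n_xn_u\epsilon^{-1}$ when $K^*$ is dense.

**Remark 1.** None of the estimation results of Song et al. (2025) is used here. Their informativity condition, in the form used in their Lemma 5, requires the rank-one matrix formed from a single regressor to be positive definite. Our estimation error has order $N^{-1/2}$, and the rate $\epsilon^{-1}$ comes from the quadratic identity (8).

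## 6. Lower Bounds and Comparison

The lower bounds apply to every algorithm that uses the data of Algorithm 1, even one that knows $\Sigma_w$. In both, $Q,R,\Sigma_w$ are identity matrices and $K_0=0$.

For a cone $\mathcal K$, let $D'(\mathcal K)$ be the logarithm of the largest number of its elements with Frobenius norm at most $1$ and mutual distances at least $1/2$.

**Theorem 3.** Let $n_u\le n_x$, $\Sigma_x=I$, $\Sigma_u=I$ and $\epsilon\le1/256$, and let $\mathcal K$ be a cone with $D'(\mathcal K)\ge2$. Suppose an algorithm returns an $\epsilon$-optimal gain with probability at least $3/4$ on every plant that has $K^*\in\mathcal K$ and satisfies (2) with $M=2$. Then
$$N\ge\frac{D'(\mathcal K)}{80\,\epsilon}.$$

A volume argument gives $D'\ge k\ln2$ for any class containing a $k$-dimensional subspace. Together with the Gilbert–Varshamov bound for sparse vectors, this shows that $D'$ has the order listed in the first three rows of the table.

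**Theorem 4.** Fix $\theta\in(0,1)$. Let $M=5\cdot2^{10/\theta}$, $\Sigma_x=I/M$ and $\Sigma_u=I/M$. For all sufficiently large $n_x$ there is a gain $K^\circ$ with one nonzero entry such that the following holds. Suppose an algorithm returns an $n_x^{-\theta}$-optimal gain with probability at least $3/4$ on every plant that has $K^*\in\{K^\circ,-K^\circ\}$ and satisfies (2). Then
$$N>\lfloor n_x/\log_2n_x\rfloor.$$

The proofs are in Appendices A.7 and A.8. Take $s$-sparse gains, $n_u\le n_x$, $\epsilon\le n_x^{-\theta}$, and $M$ and $n_x$ as in Theorem 4. The worst-case sample complexity is then
$$n_x+\frac{s\ln(en_xn_u/s)}\epsilon,$$
up to constants depending on $\theta$ and a factor $\log n_x$ in the first term.

The last result shows that the complex phase cannot be omitted.

**Proposition 1.** Let $n_u=1$, $A=e_1e_2^\top$, $B=e_1$, $Q=I$ and $R=2$, with identity covariances. Then $K^*=-e_2^\top/3$ lies on the line $\mathcal K=\mathbb Re_2^\top$. Let $K_{\rm CE}$ be the projection onto $\mathcal K$ of the optimal gain of $\Theta_{\rm LS}$. If $n_x/N\to0$ and $N/n_x^2\to0$, then
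$$C(K_{\rm CE})-C(K^*)=\Big(\frac1{27}+o_{\mathbb P}(1)\Big)\frac{n_x^2}{N^2}.$$

Appendix A.9 contains the proof. On the same data, Algorithm 2 has gap $\mathcal O_{\mathbb P}(1/N)$, which is smaller by the diverging factor $n_x^2/N$.

## 7. Conclusion

Complex instruments remove the bias of model-free NPG and GNM while a single dataset is reused. The plant dimension then enters the sample complexity only additively, and the coefficient of $\epsilon^{-1}$ is set by the policy class. The exact cancellation relies on Gaussian noise and independent transitions, and the powers of $M$ were not optimized. Extending the result to other noise laws and to single trajectories, and removing the logarithm in Theorem 4, remain open.

## References

- Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*
- Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.*
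- Bobkov, S. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces.*
- Delchamps, D. (1984). Analytic feedback control and the algebraic Riccati equation. *IEEE Trans. Autom. Control.*
- De Persis, C. and Tesi, P. (2020). Formulas for data-driven control: stabilization, optimality, and robustness. *IEEE Trans. Autom. Control.*
- Efroni, Y., Kakade, S., Krishnamurthy, A., and Zhang, C. (2022). Sparsity in partially controllable linear systems. *ICML.*
- Fattahi, S., Matni, N., and Sojoudi, S. (2020). Efficient learning of distributed linear-quadratic control policies. *SIAM J. Control Optim.*
- Fazel, M., Ge, R., Kakade, S., and Mesbahi, M. (2018). Global convergence of policy gradient methods for the linear quadratic regulator. *ICML.*
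- Ibrahimi, M., Javanmard, A., and Van Roy, B. (2012). Efficient reinforcement learning for high dimensional linear quadratic systems. *NeurIPS.*
- Ju, C., Kotsalis, G., and Lan, G. (2025). A model-free first-order method for linear quadratic regulator with $\tilde O(1/\varepsilon)$ sampling complexity. *SIAM J. Control Optim.*
- Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*
- Lee, B., Ziemann, I., Tsiamis, A., Sandberg, H., and Matni, N. (2023). The fundamental limitations of learning linear-quadratic regulators. *IEEE CDC.*
- Li, Y. and Xie, C. (2026). (Cheap) stochastic policy gradient converges with high probability for linear quadratic regulator. arXiv:2609.19712.
- Mania, H., Tu, S., and Recht, B. (2019). Certainty equivalence is efficient for linear quadratic control. *NeurIPS.*
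- Moghaddam, A.N., Olshevsky, A., and Gharesifard, B. (2025). Sample complexity of the linear quadratic regulator: a reinforcement learning lens. *JMLR.*
- Novick, S. and Stefanski, L. (2002). Corrected score estimation via complex variable simulation extrapolation. *J. Amer. Statist. Assoc.*
- Perdomo, J., Simchowitz, M., Agarwal, A., and Bartlett, P. (2021). Towards a dimension-free understanding of adaptive linear control. *COLT.*
- Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*
- Song, B., Gros, S., and Iannelli, A. (2025). Sample-efficient model-free policy gradient methods for stochastic LQR via robust linear regression. arXiv:2512.03764.
- Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Commun. Statist. Theory Methods.*
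- Tu, S. and Recht, B. (2019). The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. *COLT.*
- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
- Wagenmaker, A., Simchowitz, M., and Jamieson, K. (2021). Task-optimal exploration in linear dynamical systems. *ICML.*
- Zhou, M. and Lu, J. (2023). Single timescale actor-critic method to solve the linear quadratic regulator with convergence guarantees. *JMLR.*

## Appendix A. Proofs

### A.1 Results from the Literature

**(F1)** [Davidson and Szarek (2001)] Consider an $a\times b$ standard Gaussian matrix with $a\ge b$, and let $t\ge0$. Its largest singular value exceeds $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$. Its smallest singular value is below $\sqrt a-\sqrt b-t$ with probability at most $e^{-t^2/2}$.

**(F2)** [Bobkov and Ledoux (2000)] The standard Gaussian measure conditioned on a convex set with nonempty interior satisfies the logarithmic Sobolev inequality with the Gaussian constant. Consequently, every smooth $L$-Lipschitz function $g$ on that set satisfies $\mathbb Ee^{g-\mathbb Eg}\le e^{L^2/2}$ and $\mathrm{Var}(g)\le\mathbb E\|\nabla g\|^2$.

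**(F3)** [Talagrand's chaining and majorizing measure theorems; Vershynin (2018), Theorems 8.5.5 and 8.6.1] There is a universal $C_0$ with the following property. Suppose $\mathbb Ee^{\langle F,\xi\rangle}\le e^{\sigma^2\|F\|_F^2/2}$ for all $F$. Let $\mathcal T$ be a subset of the unit ball that contains $0$ and has Gaussian width $w$. Then, for $u\ge0$,
$$\mathbb P\Big\{\sup_{F\in\mathcal T}\langle F,\xi\rangle>C_0\sigma(w+u)\Big\}\le2e^{-u^2}.$$

### A.2 Proof of Lemma 1

Let $p:=2M$, $P_1:=P(\Theta_1,K_1)$ and $A_1:=\Theta_1J_{K_1}$, so that $r_0=1/(16p^3)$. The Lyapunov equation gives $I\preceq Q\preceq P_1\preceq pI$, $\|K_1\|^2\le p$ and $A_1^\top P_1A_1\preceq(1-1/p)P_1$. On the stated set,
$$\|A'_K-A_1\|\le r_0(1+\sqrt p+r_0)+pr_0\le3pr_0.$$
Therefore
$$\|P_1^{1/2}A'_KP_1^{-1/2}\|\le1-\tfrac1{2p}+3p^{3/2}r_0\le1-\tfrac1{4p},$$
and $\|(A'_K)^t\|\le\sqrt p\,(1-\frac1{4p})^t$. This proves part 1. The series (3) is then a uniformly convergent series of polynomials, so $P$ is holomorphic and bounded by $c$.

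Take two points of the set, with gains $K_a,K_b$, closed-loop matrices $A_a,A_b$ and values $P_a,P_b$. Subtracting their Lyapunov equations gives
$$P_a-P_b=\sum_t(A_a^\top)^t\big[Q_{K_a}-Q_{K_b}+A_a^\top P_bA_a-A_b^\top P_bA_b\big]A_a^t.$$
The inequality $\|XYX'\|_\bullet\le\|X\|\|Y\|_\bullet\|X'\|$ now gives the Lipschitz bound for $P$ in both norms. The claims for $H$ and $E$ follow from (3). ∎

### A.3 Proof of Lemma 3

Set $t:=r\sqrt N/(16M)$, so that $2\sqrt{n_z}\le t$. By (F1), outside an event of probability $3e^{-t^2/2}$, we have $\|G_1\|,\|G_2\|\le2t$, and the whitened matrix $Z$ has smallest singular value at least $\sqrt N/2$. These bounds imply $\mathcal E_r$.

Fix $Z$ with $ZZ^\top\succeq\frac N{4M}I$. By (13), the linear map $G\mapsto\Delta$ has norm at most $2M/\sqrt N$ in $\|\cdot\|_\bullet$. Hence $\|\Delta\|\le r/2$ on $\mathcal E_r$.

Given $Z$ and $\mathcal E_r$, the pair $(G_1,G_2)$ is standard Gaussian conditioned on the convex set $\{\|G\|\le4t\}$. Both the Gaussian law and this set are invariant under $G\mapsto\omega G$ for $|\omega|=1$. The map $\omega\mapsto f(\Theta+\omega\Delta)$ is holomorphic for $|\omega|<2$. The mean value property therefore gives
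$$\mathbb E[f(\Theta+\Delta)\mid Z,\mathcal E_r]=\mathbb E\Big[\frac1{2\pi}\int_0^{2\pi}f\big(\Theta+e^{\sqrt{-1}\varphi}\Delta\big)\,d\varphi\ \Big|\ Z,\mathcal E_r\Big]=f(\Theta).$$
Finally, $\langle F,\xi\rangle$ is a $2ML_f\|F\|_F/\sqrt N$-Lipschitz function of $(G_1,G_2)$, so (F2) gives the exponential bound. ∎

### A.4 Proof of Lemma 4

Apply Lemma 1 at $(\Theta,K^*)$, which is allowed because $P_{K^*}\preceq P_{K_0}$. Let $\varrho\le r_0/2$. Take $\Theta'$ within $\varrho$ of $\Theta$, and $K$ and $K'=K+U$ within $\varrho$ of $K^*$. Write $P,H,E$ for the values at $(\Theta',K)$ and $P',H',E'$ for those at $(\Theta',K')$.

Since $E_{K^*}=0$, Lemma 1 gives
$$\|E\|,\ \|E'\|,\ \|H-H_{K^*}\|,\ \|H'-H_{K^*}\|\le c\varrho.$$
As $H_{K^*}\succeq I$, the inverses of $H$ and $H'$ have norm at most $2$ once $c\varrho\le1/2$. From (6), (7) and $\|U\|\le2\varrho$, we obtain $\|P'-P\|_\bullet\le c\varrho\|U\|_\bullet$. Direct expansion gives
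$$E'-E=HU+B'^\top(P'-P)A'_{K'},$$
$$H'^{-1}E'-H^{-1}E=H^{-1}(E'-E)+(H'^{-1}-H^{-1})E'.$$
Hence, with $H_\circ=H_{K^*}$ for NPG and $H_\circ=I$ for GNM,
$$\|\Psi(\Theta',K')-\Psi(\Theta',K)-H_\circ U\|_\bullet\le c\varrho\|U\|_\bullet.$$
By (5) and $I\preceq H_{K^*}\preceq H_{K_0}$, we have $\|I-2\eta H_\circ\|\le1-2\eta$. Fix $\varrho$, inverse polynomial in $M$, so that all the quantities $c\varrho$ above are at most $1/2$. Then $\Phi(\Theta',\cdot)$ is $(1-\eta)$-Lipschitz.

By Lemma 1, $\Phi(\cdot,K)$ is $c_1\eta$-Lipschitz for some $1\le c_1\le c$. Set $r:=\varrho/(2c_1)$. Since $\Phi(\Theta,K^*)=K^*$, for $\|\Theta'-\Theta\|<r$ we have
$$\|\Phi(\Theta',K)-K^*\|\le(1-\eta)\varrho+c_1\eta r\le\varrho.$$
This proves part 1.

The fixed points satisfy
$$\|\kappa(\Theta')-\kappa(\Theta'')\|_\bullet\le(1-\eta)\|\kappa(\Theta')-\kappa(\Theta'')\|_\bullet+c_1\eta\|\Theta'-\Theta''\|_\bullet.$$
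Thus $\kappa$ is $c_1$-Lipschitz, and $\|\kappa(\Theta')-K^*\|\le c_1r=\varrho/2$. The iterates of $\Phi(\Theta',\cdot)$ started at $K^*$ are holomorphic in $\Theta'$ and converge uniformly, so $\kappa$ is holomorphic. This proves part 2.

For real $\Theta'$ these iterates are real. Their limit stabilizes $\Theta'$ and satisfies $E=0$, so it is optimal by (7). ∎

### A.5 Proof of Theorem 1

Take $r,\varrho$ from Lemma 4. By Lemma 1 at $(\Theta,K_0)$, we may decrease $r$, keeping $r\ge1/c$, so that $\|\Theta'-\Theta\|<r$ implies
$$\|P(\Theta',K_0)\|\le2M,\qquad \|H(\Theta',K_0)\|\le\tfrac32\|H_{K_0}\|.$$
Let $\mathcal E:=\mathcal E_r$, whose probability is bounded in Lemma 3. On $\mathcal E$, both $\Theta_V$ and $\Theta_{\rm LS}$ lie within $r/2$ of $\Theta$.

*Real phase.* Let $P_i,H_i,E_i$ be the values (3) at $(\Theta_{\rm LS},\hat K_i)$. Assume that $\hat K_i$ stabilizes $\Theta_{\rm LS}$ and that $P_i\preceq P_0$, which holds for $i=0$. By Lemma 2, $\hat K_{i+1}=\Phi(\Theta_{\rm LS},\hat K_i)$.

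For NPG, (6) gives $\Omega=-4\eta E_i^\top(I-\eta H_i)E_i$, where $H_i\succeq I$ and $\eta\|H_i\|\le3/4$. For GNM, it gives $\Omega=-4\eta(1-\eta)E_i^\top H_i^{-1}E_i$. In both cases $\Omega\preceq-\eta E_i^\top H_i^{-1}E_i$. By the definition of $\Omega$, the matrix $P_i$ is then a strict Lyapunov matrix for the new closed loop. Hence $\hat K_{i+1}$ stabilizes $\Theta_{\rm LS}$, and (7) yields
$$P_{i+1}\preceq P_i-\eta E_i^\top H_i^{-1}E_i.\tag{A.1}$$
This closes the induction. Lemma 1 at $(\Theta_{\rm LS},\hat K_i)$ shows that $\hat K_i$ also stabilizes $\Theta$.

Let $\bar K:=\kappa(\Theta_{\rm LS})$ and $\phi_i:=\mathrm{Tr}(P_i-P(\Theta_{\rm LS},\bar K))$. Apply (7) from $\hat K_i$ to $\bar K$. Completing the square gives $\Omega\succeq-E_i^\top H_i^{-1}E_i$, so $\phi_i\le c\,\mathrm{Tr}(E_i^\top H_i^{-1}E_i)$ by Lemma 1. Applying (7) from $\bar K$ to $\hat K_i$ gives $\phi_i\ge\|\hat K_i-\bar K\|_F^2$. Combining these with (A.1) and the choice of $T$,
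$$\|\hat K_T-\bar K\|_F^2\le2Mn_x(1-\eta/c)^T\le\varrho^2/4.$$
Thus $\|\hat K_T-K^*\|\le\varrho$.

*Complex phase.* By Lemmas 2 and 4, the later iterates stay within $\varrho$ of $K^*$ and converge to $\hat K_\infty=\kappa(\Theta_V)$ at rate $1-\eta$. The initial Frobenius distance is at most $2\varrho\sqrt{n_x}\le\sqrt{n_x}$. Their real parts also lie within $\varrho$ of $K^*$, so they belong to $\mathcal S$. This proves (a). Part (b) is Lemma 3 with $f=\kappa$.

For (c), take $f(\Theta'):=\kappa(\Theta')-K^*-\kappa'(\Theta)[\Theta'-\Theta]$. Since $\kappa'(\Theta)$ maps real matrices to real matrices, $\operatorname{Re}f(\Theta_V)=\xi-\xi_{\rm lin}$. This has conditional mean zero by Lemma 3.

The derivative $f'$ vanishes at $\Theta$. As a map between Frobenius norms, it is bounded by $c$ on the ball of radius $r$. Schwarz's lemma therefore gives $\|f'(\Theta+\Delta)\|\le c\|\Delta\|$. By the variance bound in (F2),
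$$\mathbb E\big[\langle F,\xi-\xi_{\rm lin}\rangle^2\mid\mathcal E\big]\le\frac{c\|F\|_F^2}{N^2}\,\mathbb E\big[\|G\|^2\mid\mathcal E\big].$$
Conditioning on an upper bound for $\|G\|$ can only decrease its second moment, which is $\mathcal O(n_z)$ by (F1). ∎

### A.6 Proof of Theorem 2

The condition on $N$ gives $\mathbb P(\mathcal E)\ge1-\delta/2$. On $\mathcal E$, Theorem 1(a) gives $Y=K^*+\xi+e$ with $\|e\|_F^2\le1/N$.

Apply (F3), conditionally on $\mathcal E$, to each $\mathcal T(\mathcal K_j)$. Use $u^2=\ell+2\ln j$ and the variance proxy $\sigma^2\le c/N$ from Theorem 1(b). The failure probabilities sum to at most $\delta/2$. Outside these events, for all $j$,
$$s_j^2:=\Big(\sup_{F\in\mathcal T(\mathcal K_j)}\langle F,\xi\rangle\Big)^2\le4C_0^2\sigma^2(D_j+\ell)\le\frac{\tau(D_j+\ell)}{8N},$$
where the last step uses $\tau\ge c$.

Let $j$ attain the minimum defining $\mathcal R$, and let $K^\circ\in\mathcal K_j$ be nearest to $K^*$. Set $b:=\|K^\circ-K^*\|_F$ and $a:=\|\tilde K-K^\circ\|_F$. Both $\tilde K$ and $K^\circ$ lie in $\mathcal K_{\max(j,\hat\jmath)}$. Comparing their objective values in (15) gives
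$$a^2\le2\langle Y-K^\circ,\tilde K-K^\circ\rangle+\frac{\tau(D_j-D_{\hat\jmath})}N\le2a\big(b+\|e\|_F+s_j+s_{\hat\jmath}\big)+\frac{\tau(D_j-D_{\hat\jmath})}N.$$
The first term on the right is at most $a^2/2+8(b^2+\|e\|_F^2+s_j^2+s_{\hat\jmath}^2)$. After substituting the bounds on $s_j$ and $s_{\hat\jmath}$, the terms in $D_{\hat\jmath}$ cancel. Using $\tau\ell\ge8$, we obtain $a^2/2\le8b^2+\tau(2D_j+3\ell)/N$. Hence
$$\|\tilde K-K^*\|_F^2\le2a^2+2b^2\le34\mathcal R.$$
For a sufficiently large constant in the hypothesis $c\mathcal R\le1$, this is at most $r_0^2$. Lemma 1 then gives $\tilde K\in\mathcal S$ and $\|\Sigma_{\tilde K}\|\le c$, and (8) completes the proof. ∎

### A.7 Proof of Theorem 3

We first show that every $F$ with $\|F\|_F\le1/4$ is an optimal gain. Let $B:=[I;0]$. The map
$$S\mapsto I+(FB)^\top(I+S^{-1})FB$$
sends $\{I\preceq S\preceq2I\}$ into itself, so it has a fixed point $S$ by Brouwer's theorem. Set
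$$A:=-B(I+S^{-1})F,\qquad P:=I+F^\top(I+S^{-1})F.$$
Then $B^\top PB=S$ and $A+BF=-BS^{-1}F$. It follows that
$$P=Q_F+(A+BF)^\top P(A+BF),\qquad E_F=F+B^\top P(A+BF)=0.$$
Hence $K^*=F$. Since $\|A\|_F\le2\|F\|_F\le1/2$, condition (2) holds with $M=2$. By (8), $C(K)-C(K^*)\ge2\|K-F\|_F^2$.

Scale a packing attaining $D':=D'(\mathcal K)$ by $4\sqrt\epsilon$. Its points are $2\sqrt\epsilon$-separated, so an $\epsilon$-optimal gain identifies the point. The Kullback–Leibler divergence of each data law from that of the plant $(0,B)$ is $\frac N2\|A\|_F^2\le32N\epsilon$. Fano's inequality gives $\frac34D'\le32N\epsilon+\ln2$. Since $D'\ge2$, the claim follows. ∎

### A.8 Proof of Theorem 4

We use the following form of the bound of Abbe and Boix-Adserà (2020), and include its proof.

**Lemma 5.** Let the vertices of a finite graph carry independent uniform signs $s_v$. For each edge $e=\{v,v'\}$, observe $Y_e=\sqrt{\gamma_e}\,s_vs_{v'}+g_e$, with independent standard normal $g_e$. For vertices $a\ne b$,
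$$\mathbb E\big[\mathbb E[s_as_b\mid Y]^2\big]\le\sum_\pi\prod_{e\in\pi}\gamma_e,$$
where $\pi$ ranges over the self-avoiding paths from $a$ to $b$.

*Proof.* Fix $e=\{v,v'\}$, let $\chi:=s_vs_{v'}$, and condition on all other observations. The conditional mean of $s_as_b$ given $\chi$ is affine in $\chi$. Thus the observation on $e$ affects the left side only through $\mathrm{Var}(\mathbb E[\chi\mid Y_e])$, in a nondecreasing way.

Let $f_\pm$ be the densities of $Y_e$ given $\chi=\pm1$, and let $f$ be their mixture under the conditional law of $\chi$. That variance equals $\mathrm{Var}(\chi)(1-\int f_+f_-/f)$. By Cauchy–Schwarz,
$$\int f_+f_-/f\ge\Big(\int\sqrt{f_+f_-}\Big)^2=e^{-\gamma_e}.$$
So the left side does not decrease if $Y_e$ is replaced by an observation that reveals $\chi$ with probability $1-e^{-\gamma_e}\le\gamma_e$ and reveals nothing otherwise.

Replace all edges in turn. The left side becomes the probability that the revealed edges connect $a$ to $b$, and a union bound concludes. ∎

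*Construction.* Let $p:=\lfloor n_x/\log_2n_x\rfloor$ and $L+1:=\lfloor\log_{16}(n_x^\theta/2)\rfloor$. For large $n_x$, we have $L+1\ge\frac\theta5\log_2n_x$ and $Lp+L+2\le n_x$.

The state contains blocks $h^1,\dots,h^L\in\mathbb R^p$ and scalars $g^0,\dots,g^L,y$. Let $h^0$ denote the first input. Draw $v_0,v_{L+1}\in\{\pm1\}$ and $v_1,\dots,v_L\in\{\pm p^{-1/2}\}^p$ uniformly and independently. Omitting the noise, the dynamics are
$$h_+^{l+1}=\tfrac12v_{l+1}v_l^\top h^l,\qquad g_+^{l+1}=\tfrac12g^l\qquad(0\le l<L),$$
$$y_+=\tfrac12v_{L+1}v_L^\top h^L+\tfrac12g^L.$$
All other entries of $\Theta$ are zero. Then $\|\Theta\|\le1/\sqrt2$ and $\|P_{K_0}\|\le2$, so (2) holds.

*Optimal gain.* Put $\varsigma:=v_0v_{L+1}$ and $\alpha:=2^{-(L+1)}$. In the noise-free problem, the first input $u$ at time $0$ affects only two kinds of state coordinates:

- the block $h^l$ at time $l$, which equals $2^{-l}v_lv_0u$;
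- the scalar $y$ at time $L+1$, which equals $\alpha(\varsigma u+g^0)$.

Minimizing over $u$ gives $u=-\varsigma\alpha^2g^0/\sum_{l=0}^{L+1}4^{-l}$. Thus $K^*=\varsigma K^\circ$, where $K^\circ$ is fixed and has one nonzero entry, of magnitude at least $\frac34\alpha^2$. By (8), a gain that does not have the correct sign in that entry has gap at least $\frac9{16}\alpha^4>n_x^{-\theta}$. A successful algorithm therefore determines $\varsigma$.

*Information bound.* Suppose $N\le p$. Let $X^l$ collect the sampled values of $h^l$, and set $\Lambda:=9p/M$. By (F1), $\|X^l\|^2\le\Lambda$ for all $l\le L$, except with probability $(L+1)e^{-p/2}$.

Given $Z$, the data depend on the signs only through the matrices $\frac12v_{l+1}v_l^\top X^l+W^l$, where the $W^l$ are independent and standard Gaussian. On the event above, these matrices can be simulated from
$$Y^l:=\tfrac12v_{l+1}v_l^\top+\Lambda^{-1/2}G^l,$$
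with independent standard Gaussian $G^l$. To do so, form $Y^lX^l$ and add independent Gaussian rows with covariance $I-X^{l\top}X^l/\Lambda\succeq0$.

The observations $Y^l$ have the form of Lemma 5, on a layered graph with layer sizes $(p_0,\dots,p_{L+1})=(1,p,\dots,p,1)$. Edges between layers $l$ and $l+1$ have $\gamma_e=\Lambda/(4p_lp_{l+1})$. A self-avoiding path between the end vertices has $k\ge L+1$ edges and weight $(\Lambda/4)^kp^{-2(k-1)}$. There are at most $(2p)^{k-1}$ such paths of length $k$. Hence
$$\mathbb E\big[\mathbb E[\varsigma\mid Y]^2\big]\le\frac p2\sum_{k\ge L+1}\Big(\frac9{2M}\Big)^k\le p\,2^{-10(L+1)/\theta}\le\frac1{n_x}.$$
The average success probability is thus at most $\frac12+\frac1{2\sqrt{n_x}}+(L+1)e^{-p/2}$, which is below $3/4$ for large $n_x$. ∎

### A.9 Proof of Proposition 1

The Riccati equation gives $P_{K^*}=I+\frac23e_2e_2^\top$ and $K^*=-e_2^\top/3$. Let $\nu:=n_x/N$ and $\Theta_{\rm LS}=[\hat A\ \hat b]$. Write
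$$\hat Ae_1=\zeta,\qquad \hat a:=\hat Ae_2=e_1+\alpha,\qquad \hat b=e_1+\beta.$$
Given $Z$, the rows of $\Theta_{\rm LS}-\Theta$ are independent $\mathcal N(0,(ZZ^\top)^{-1})$, and $ZZ^\top=N(I+o_{\mathbb P}(1))$ by (F1). Consequently:

- $\|\Theta_{\rm LS}-\Theta\|=\mathcal O_{\mathbb P}(\sqrt\nu)$;
- the Gram matrix of $(\zeta,\alpha,\beta)$ is $\nu(I_3+o_{\mathbb P}(1))$;
- each fixed entry of these three vectors is $\mathcal O_{\mathbb P}(N^{-1/2})=o_{\mathbb P}(\nu)$.

The Riccati solution of $\Theta_{\rm LS}$ satisfies $\hat P=I+\hat A^\top S\hat A$, where
$$S:=\hat P-\frac{\hat P\hat b\hat b^\top\hat P}{2+\hat b^\top\hat P\hat b}.$$
By Lemmas 1 and 4, $S=I+\frac23e_2e_2^\top-\frac13e_1e_1^\top+o_{\mathbb P}(1)$ in spectral norm. Both $\hat A\hat a$ and $\hat A\hat b$ equal $\zeta+\mathcal O_{\mathbb P}(\nu)$. Therefore
$$\hat b^\top\hat P\hat a=1+\nu+o_{\mathbb P}(\nu),\qquad \hat b^\top\hat P\hat b=1+2\nu+o_{\mathbb P}(\nu).$$
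It follows that $K_{\rm CE}=ke_2^\top$ with
$$k=-\frac{\hat b^\top\hat P\hat a}{2+\hat b^\top\hat P\hat b}=-\frac13-\frac\nu9+o_{\mathbb P}(\nu).$$
Finally, $C(ke_2^\top)=n_x+(1+k)^2+2k^2$. The gap is thus $3(k+\frac13)^2=(\frac1{27}+o_{\mathbb P}(1))\nu^2$. ∎
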